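# On the optimal wealth flow and its inverse in incomplete markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal wealth as a function of the initial capital in incomplete markets with continuous filtration, under the standard assumptions of duality theory. If the risk aversion (absolute on the real line, relative on the half-line) is bounded away from zero and infinity and is Dini continuous, the optimal wealth is a stochastic flow of $C^1$-diffeomorphisms. No regularity of the market coefficients is required. For utilities on the real line we prove three further results. The Dini condition cannot be replaced by any non-Dini concave modulus. If the absolute prudence also lies between two positive constants, the inverse flow is a semimartingale and is the unique solution of the equation of Mania and Tevzadze. If the ratio of prudence to risk aversion is allowed to be negative, however slightly, the inverse flow and the marginal value process can fail to be semimartingales.

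## 1. Introduction

Let the discounted prices be given by a continuous $\mathbb R^d$-valued semimartingale $S$ on $(\Omega,\mathcal F,(F_t)_{t\le T},P)$, with $T<\infty$. The filtration satisfies the usual conditions, $F_0$ is trivial, and every local martingale is continuous. We write $\mathcal M^e$ for the set of equivalent local martingale measures.

The utility function $U\in C^2(\mathbb R)$ has $U'>0$ and convex conjugate $\widetilde U$. Its risk aversion and, when $U\in C^3$, its prudence are
$$R_1=-U''/U',\qquad R_2=-U'''/U''.$$
Except in Theorem 2, the following assumptions are in force.

**Assumption 1.** $0<c_1\le R_1\le c_2<\infty$.

**Assumption 2.** $E\widetilde U(dQ/dP)<\infty$ for some $Q\in\mathcal M^e$.

We maximize $EU(z+(\pi\cdot S)_T)$ over strategies whose gains are supermartingales under all absolutely continuous local martingale measures with finite $\widetilde U$-expectation. We use the following results of duality theory [12, 13, 14]. For each $z$ there is a unique optimal wealth $X(z)=z+\pi(z)\cdot S$. With
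$$Y_t(z)=E[U'(X_T(z))\mid F_t],\qquad dQ_z=\frac{Y_T(z)}{Y_0(z)}\,dP,$$
we have $Q_z\in\mathcal M^e$. The process $X(z)$ is a $Q_z$-martingale and a $Q_w$-supermartingale for every $w$. The dynamic value function satisfies $V'(t,X_t(z))=Y_t(z)$ (see [10, 11]). Primes denote derivatives in the space variable.

We call $X$ a *flow of diffeomorphisms* if it has a version such that, almost surely, every $X_t(\cdot)$ is an increasing $C^1$-diffeomorphism of the domain of $U$, and $X,X'$ are continuous in $(t,z)$. Then, with $\psi_t=X_t^{-1}$,
$$V'(t,x)=Y_t(\psi_t(x)).\tag{1}$$

The inverse flow $\psi$ links duality to dynamic programming. Mania and Tevzadze [11] use it to solve the conditional problems and to study the regularity of $V$. El Karoui and Mrad [3] construct dynamic utilities through (1). Our goal is to find out when the optimal wealth has the properties that this approach requires.

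Kramkov and Sîrbu [9] showed, on the half-line, that $X_T$ is differentiable in probability at each fixed capital. Mania and Tevzadze [10] obtained, for fixed $t$, a strictly increasing and absolutely continuous version of $X_t(\cdot)$. In [11] they derived a stochastic differential equation for $\psi$, assuming that $X''$ and $\pi'$ exist and are locally Lipschitz, and they verified this hypothesis in complete markets. In [3] regularity is imposed on the random fields or their characteristics. Fromm and Imkeller [4] obtained weak differentiability in Markovian models, for positive nondecreasing prudence. I know of no earlier pathwise $C^1$ result, or semimartingale property of $\psi$, for general utilities in general incomplete markets.

In Section 2 we compare increments of the optimal wealth over nearby intervals. In Section 3 we show that $X$ is a flow of diffeomorphisms if $R_1$ is Dini continuous (Theorem 1), and we prove the analogue on the half-line (Theorem 2).

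In Section 4 we assume that $R_2$ lies between two positive constants. We show that $X''$ exists in a Sobolev sense and that $\psi$ is the unique solution of the equation of [11] (Theorem 3).

Section 5 gives two examples, each with one asset and two Brownian motions. For any non-Dini concave modulus, $X_T(\cdot)$ can almost surely fail to be locally Lipschitz (Theorem 4). This cannot happen in a complete market, where $c_1/c_2\le X_T'\le c_2/c_1$. For any $\varepsilon>0$ there is a smooth utility with $R_2>-\varepsilon R_1$ for which $\psi(x)$ and $V'(\cdot,x)$ are not semimartingales (Theorem 5). So the regularity theorem of [11] is false without completeness. The borderline case $\inf R_2=0$ of Theorem 3 is not settled here.

Several tools are borrowed. Lemma 1 uses a separately concave function in the manner of Burkholder [1], and its $BMO$ bound is a familiar argument from quadratic BSDEs. Proposition 1 ends with Gehring's self-improvement argument [5]. Theorem 5 rests on the fact that only differences of convex functions map Brownian motion to semimartingales [2].

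## 2. Estimates for the increments of the optimal wealth

We write $E_z$ for expectation under $Q_z$ and $Z_t^*=\sup_{s\le t}|Z_s|$. The positive constants $c,C$ may change from line to line. From [6] we use the John–Nirenberg and energy inequalities. We also use that, for $a\in BMO$, the exponential $\mathcal E(a)$ is a martingale bounded in some $L^r$, $r>1$, where $r$ and the bound depend only on a bound for the $BMO$ norm.

**Lemma 1.** Let $A$ be a continuous local martingale and $B$ a continuous local submartingale or supermartingale. Suppose that $\langle A,B\rangle=0$, $A_0>0$ and $0\le k_1A\le B\le k_2A$, where $k_1>0$. Then $A>0$, and $\Gamma=\langle\log A\rangle+\langle\log B\rangle$ satisfies
$$E[\Gamma_T-\Gamma_\sigma\mid F_\sigma]\le (k_2/k_1)^2$$
for every stopping time $\sigma$. If $B$ is a local martingale and $\kappa=k_1/k_2$, then
$$E[A_{\sigma'}^{2+\kappa}\mid F_\sigma]\le CA_\sigma^{2+\kappa},\qquad \sigma\le\sigma'.\tag{2}$$

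*Proof.* Before the first zero of $A$, put $a=\int dA/A$, $b=\int dB/B$ and $r=B/A$. Itô's formula gives
$$d(r^2)=r^2(2db-2da+3d\langle a\rangle+d\langle b\rangle),$$
$$d(r^{-2})=r^{-2}(2da-2db+d\langle a\rangle+3d\langle b\rangle).$$
Use the first identity if $B$ is a local submartingale and the second otherwise. Since $r\in[k_1,k_2]$, we get the bound on $\Gamma$ up to that zero. Hence $A=A_0\mathcal E(a)$ cannot vanish.

For (2), let $p=2+\kappa$ and $\Phi=A^{p-1}(B-k_1A/2)$. This function is comparable to $A^p$ and linear in $B$, and
$$\Phi_{AA}=(p-1)A^{p-2}(\kappa r-pk_1/2)\le0.$$
So $\Phi$ is a nonnegative supermartingale. ∎

Monotonicity of $X$ and the bounds on the risk aversion of $V$ are known [10]. We need them in the following form.

**Lemma 2.** For $u<v$ let $A=X(v)-X(u)$ and $\Lambda=\log(Y(u)/Y(v))$. Then
$$A>0,\qquad c_1A\le\Lambda\le c_2A.\tag{3}$$
Moreover $A=(v-u)\mathcal E(a)$, where $a$ has $BMO$ norm at most $c_2/c_1$ under both $Q_u$ and $Q_v$. In particular, every product $X(z)Y(w)$ is a $P$-martingale.

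*Proof.* The process $A$ is a $Q_u$-supermartingale and a $Q_v$-submartingale. Let $\tau$ be its first zero. On $\{\tau\le T\}$,
$$E[Y_T(u)A_T\mid F_\tau]\le0\le E[Y_T(v)A_T\mid F_\tau].$$
Since $(Y_T(v)-Y_T(u))A_T<0$ unless $A_T=0$, we get $A_T=0$ on this event. Thus $A_T\ge0$, and so $A\ge0$.

The inequalities $c_1A\le\Lambda\le c_2A$ now hold at $T$. Jensen's inequality extends them to all $t$:
$$e^{c_1A_t}\le E_v[e^{c_1A_T}\mid F_t]\le e^{\Lambda_t},\qquad e^{-c_2A_t}\le E_u[e^{-c_2A_T}\mid F_t]\le e^{-\Lambda_t}.$$
Because $S$ is a local martingale under both measures, $\langle A,\Lambda\rangle=0$. Also $\Lambda$ is a local submartingale under $Q_u$ and a local supermartingale under $Q_v$. Lemma 1 gives the remaining assertions. ∎

Let $\omega$ be a nondecreasing modulus of continuity of $R_1$. Fix a compact interval $K$ with left endpoint $z$. For $J=[u,v]\subset K$ put
$$A^J=X(v)-X(u),\qquad B^J=\frac{Y(u)-Y(v)}{Y(z)},\qquad \rho^J=\frac{B^J}{A^J}.$$
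The processes $A^I,B^J$ are orthogonal $Q_z$-local martingales for all $I,J\subset K$. By (3), with $k_1=c_1e^{-2c_2}$ and $k_2=c_2$,
$$k_1\le\rho^J\le k_2\quad\text{on }\{A^K\le2\}.\tag{4}$$
Since $\rho_T^J$ is the mean of $R_1U'/U'(X_T(z))$ over $[X_T(u),X_T(v)]$, we also have
$$|\rho_T^I-\rho_T^J|\le C\big(\omega(A_T^K)+A_T^K\big)\quad\text{on }\{A_T^K\le2\}.\tag{5}$$
The next two lemmas use only these properties. Set $\kappa=k_1/k_2$ and
$$\bar\omega(s)=\omega(\sqrt s)+s^{\kappa/2},\qquad \ell=\log\frac{\rho^I}{\rho^J},\qquad \delta=\delta^{IJ}=\log\frac{A^I/|I|}{A^J/|J|}.$$

**Lemma 3.** On $\{A_t^K\le1\}$ we have $|\ell_t|\le C\bar\omega(A_t^K)$.

*Proof.* By orthogonality,
$$D=A^JB^I-A^IB^J=A^IA^J(\rho^I-\rho^J)\tag{6}$$
is a $Q_z$-local martingale. Let $s=A_t^K\le1$, and let $\sigma$ be the first time after $t$ at which $A^K=2$, capped at $T$. Then
$$|\rho_\sigma^I-\rho_\sigma^J|\le C\big(\omega(\sqrt s)+(A_\sigma^K/\sqrt s)^\kappa\big).$$
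Indeed, if $A_\sigma^K\le\sqrt s$, then $\sigma=T$ and (5) applies. Otherwise (4) suffices.

The process $D$ is bounded on $[t,\sigma]$. Hölder's inequality and (2), applied to $A^I,A^J,A^K$, give
$$|D_t|\le E_z[|D_\sigma|\mid F_t]\le CA_t^IA_t^J\bar\omega(s).$$
Together with (4), this proves the claim. ∎

**Lemma 4.** Let $s\le1$ be a constant. Let $\sigma\le\sigma'$ be stopping times such that $A^K\le s$ on $[\sigma,\sigma']$. Then
$$E_z\Big[\exp\Big(\frac c{\bar\omega(s)}\sup_{\sigma\le t\le\sigma'}|\delta_t-\delta_\sigma|\Big)\,\Big|\,F_\sigma\Big]\le C.$$

*Proof.* Let $a^J,b^J,\Gamma^J$ be the processes of Lemma 1 for the pair $(A^J,B^J)$. Put
$$\alpha=a^I-a^J,\quad \beta=b^I-b^J,\quad \Theta=\langle\alpha\rangle+\langle\beta\rangle,\quad \Gamma=\Gamma^I+\Gamma^J.$$
Then
$$d\delta=d\alpha-\tfrac12d\langle\alpha,a^I+a^J\rangle,\qquad d\ell=d\beta-\tfrac12d\langle\beta,b^I+b^J\rangle-d\delta.\tag{7}$$
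By the Kunita–Watanabe inequality, the drifts of $\delta$ and $\ell$ are bounded by $(d\Theta\,d\Gamma)^{1/2}$. Since $\langle\ell\rangle=\Theta$, Itô's formula yields
$$\tfrac12d\Theta\le d(\ell^2)+2\ell^2d\Gamma-2\ell\,d(\beta-\alpha).\tag{8}$$
Lemmas 1 and 3 now give $E_z[\Theta_{\sigma'}-\Theta_\tau\mid F_\tau]\le C\bar\omega(s)^2$ for all stopping times $\tau\in[\sigma,\sigma']$.

So on this interval $\alpha$ has $BMO$ norm at most $C\bar\omega(s)$. The conditional expectation of the remaining variation of the drift of $\delta$ has the same bound. The John–Nirenberg and energy inequalities finish the proof. ∎

## 3. The optimal wealth as a flow of diffeomorphisms

A modulus $\omega$ is called *Dini* if $\int_0^1\omega(s)\,ds/s<\infty$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $R_1$ have a Dini modulus of continuity. Then $X$ is a flow of diffeomorphisms of $\mathbb R$. The fields $Y'_t(z)$ and $V''(t,x)$ also exist and are jointly continuous.

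*Proof.* Put $h_n=2^{-2^n}$, $s_n=h_n^{1/3}$ and $e_n=C_12^n\bar\omega(s_n)$. The modulus $\bar\omega$ is Dini, and $\int_{s_n}^{s_{n-1}}ds/s$ is proportional to $2^n$. Hence $\sum e_n<\infty$.

Call the intervals of the grid $h_n\mathbb Z$ the cells of level $n$. Fix an integer $k$, and let $K\subset[-k,k]$ be a union of two adjacent cells of level $n$, with left endpoint $z$. By (2),
$$Q_z\big((A^K)_T^*\ge s_n\big)\le C(h_n/s_n)^2=Ch_n^{4/3}.$$
If $C_1$ is large, Lemma 4 gives, for every cell $J\subset K$ of level $n$ or $n+1$,
$$Q_z\big((\delta^{JK})_T^*>e_n,\ (A^K)_T^*<s_n\big)\le Ch_n^3.$$
There are $O(h_n^{-1})$ intervals $K$ and $O(h_n^{-2})$ pairs $(J,K)$. Moreover $Q_k\le C_kQ_z$, because $Y_T(k)\le Y_T(z)$. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $n$.

Define $g_n(t,z)=A_t^J/h_n$, where $J$ is the half-open cell of level $n$ containing $z$. For large $n$ we have $|\log g_{n+1}-\log g_n|\le2e_n$, and the jumps of $\log g_n$ in $z$ are at most $2e_n$. Each step is continuous in $t$. Therefore $g_n$ converges uniformly to a positive, jointly continuous function $g$.

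For dyadic $u<v$ we get $X_t(v)-X_t(u)=\int_u^vg(t,z)\,dz$. By monotonicity, the continuous extension is a version of $X$, and $X'=g$. By Lemma 3, the same argument applies to the difference quotients of $-Y$.

It remains to prove surjectivity. By Lemma 2, $|X(z)-X(0)|=|z|\mathcal E(a)$, and $(\log\mathcal E(a))_T^*$ is bounded in $L^1(Q_0)$ uniformly in $z$. Hence $\inf_t|X_t(z)-X_t(0)|\to\infty$ in probability as $z\to\pm\infty$. By monotonicity the convergence is almost sure. Finally, (1) gives $V''=(Y'/X')\circ\psi$. ∎

**Theorem 2.** Let $U\in C^2(0,\infty)$ and $U'>0$. Suppose that $-xU''(x)/U'(x)$ takes values in $[c_1,c_2]\subset(0,\infty)$ and has a Dini modulus as a function of $\log x$. Suppose also that $\mathcal M^e\ne\emptyset$ and that the maximal expected utility over nonnegative wealth processes is finite. Then the optimal wealth is a flow of diffeomorphisms of $(0,\infty)$.

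*Proof.* The asymptotic elasticity of $U$ is less than one. By [8], there are positive optimizers $X(z),Y(z)$ with the following properties:

- $Y_T(z)=U'(X_T(z))$, and $Y_0(z)\to0$ as $z\to\infty$;
- $X(z)Y(z)$ is a martingale;
- $GY(z)$ is a supermartingale for every nonnegative wealth process $G$.

For any wealth process $G$, stop $X(z)\pm\epsilon G$ before either becomes negative and apply the last property. Letting $\epsilon\to0$, we see that $GY(z)$ is a local martingale.

Now let $Q_z$ have density proportional to $X_T(z)Y_T(z)$. Under $Q_z$, the ratios $X(u)/X(z)$ and $Y(v)/Y(z)$ are orthogonal positive local martingales.

For $u<v$, the first part of the proof of Lemma 2 gives $X(u)\le X(v)$. Put $A=\log(X(v)/X(u))$ and keep the definition of $\Lambda$. Then $c_1A_T\le\Lambda_T\le c_2A_T$. The supermartingale property and Jensen's inequality give
$$e^{-\Lambda_t}\ge E_u[(e^{A_T})^{-c_2}\mid F_t]\ge e^{-c_2A_t},\qquad e^{\Lambda_t}\ge E_v[(e^{-A_T})^{-c_1}\mid F_t]\ge e^{c_1A_t}.$$
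Consequently (4) and (5) hold, with other constants, for $A^J=(X(v)-X(u))/X(z)$ and the same $B^J$. Lemma 1, applied until $A^K$ reaches an arbitrary level, gives $A^J>0$.

So Lemmas 3 and 4 hold, and the factor $X(z)$ cancels in $\delta^{IJ}$. The Borel–Cantelli argument of Theorem 1 applies on $[2^{-k},2^k]$, since there
$$X_T(z)Y_T(z)\ge X_T(2^{-k})Y_T(2^k).$$

For surjectivity, apply the maximal inequality to $X(z)Y(1)$ and $X(1)Y(z)$. It shows that $X(z)\to0$ as $z\to0$ and $Y(z)\to0$ as $z\to\infty$, uniformly in $t$. Since $\Lambda\le c_2A$, the second limit implies $X(z)\to\infty$ uniformly in $t$. ∎

## 4. The semimartingale property of the inverse flow

In this section we add a condition on prudence, and constants may depend on its bounds.

**Assumption 3.** $U\in C^3$ and $0<c_3\le R_2\le c_4<\infty$.

Since $R_1'=R_1(R_1-R_2)$, this holds in particular when $R_1$ is nonincreasing with a bounded continuous derivative. It implies that $R_1$ is Lipschitz, so Theorem 1 applies and $\bar\omega(s)\le Cs^{\kappa/2}$ for $s\le1$. It also implies that $U'''$ is comparable to $U'$.

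By Lemma 2, the quotients $(X_T(z+h)-X_T(z))/h$ are uniformly $Q_z$-integrable. Hence $X'(z)$ is a $Q_z$-martingale.

**Lemma 5.** Let $I,J\subset K$, and let $\sigma$ be a stopping time with $A^K\le1$ on $[0,\sigma]$. For every $m\ge1$,
$$E_z\big((\delta^{IJ})^*_\sigma\big)^m\le C_mE_z\big((A^K)_\sigma^*\big)^{m\kappa/4}.$$

*Proof.* For $j\ge0$ let $\sigma_j=\sigma\wedge\inf\{t:A_t^K=2^j|K|\}$ and $s_j=1\wedge2^{j+1}|K|$. Let $d_j$ be the oscillation of $\delta$ on $[\sigma_j,\sigma_{j+1}]$. Only indices with $2^j|K|\le1$ contribute, and over these $\sum s_j^{\kappa/4}\le C$. By Lemma 4,
$$E_z\Big(\sum_j d_j\Big)^m\le C\sum_jE_z\big(d_js_j^{-\kappa/4}\big)^m\le C\sum_js_j^{m\kappa/4}Q_z(\sigma_j<\sigma).$$
On $\{\sigma_j<\sigma\}$ we have $(A^K)^*_\sigma\ge s_j/2$. Summing the geometric series proves the claim. ∎

At a fixed capital, (2) controls only moments of order slightly above two. Prudence gives moments of order above three after integration in the capital.

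**Proposition 1.** Under Assumptions 1–3 there is $\epsilon>0$, depending only on $c_1,\dots,c_4$, such that for every integer $k\ge1$,
$$E\int_{-k}^kY_T(z)X_T'(z)^{3+\epsilon}\,dz<\infty.$$

*Proof. Step 1: the third moment.* Fix $h>0$, let $I=[z,z+h]$ and $J=[z+h,z+2h]$, and put
$$r_t(z)=\frac{Y_t(z)-Y_t(z+h)}{X_t(z+h)-X_t(z)},\qquad \mathcal D(z)=A^IA^J\big(r(z)-r(z+h)\big).$$
Thus $\mathcal D(z)=Y(z)D$, with $D$ as in (6). It is a linear combination of products $X(u)Y(v)$, so it is a $P$-martingale. For some $\zeta\in X_T(I\cup J)$,
$$\mathcal D_T(z)=\tfrac12A_T^IA_T^J(A_T^I+A_T^J)U'''(\zeta).\tag{9}$$
Hence $\mathcal D\ge0$, and $h^{-3}\mathcal D_T\to U'''(X_T)(X_T')^3$ as $h\to0$.

Let $\sigma\le T$ be a stopping time with $X'_\sigma\le\lambda$ on $[u,v]$. Since $0<r(z)\le c_2Y(z)$, telescoping gives
$$\int_u^{v-2h}\mathcal D_\sigma(z)\,dz\le\lambda^2h^2\int_u^{u+h}r_\sigma(z)\,dz\le c_2\lambda^2h^3Y_\sigma(u).$$
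By Fatou's lemma, for every $H\in F_\sigma$,
$$E\Big[1_H\int_u^vY_T(X_T')^3\,dz\Big]\le C\lambda^2E[1_HY_\sigma(u)].\tag{10}$$
The choice $\sigma=0$, $\lambda=1$ proves the assertion with $\epsilon=0$.

*Step 2: a large derivative at one point forces a large average.* Let $\lambda=2^n$ with $n\ge1$, and let $K=[u,v]$ be a dyadic interval of length $1/\lambda$. Let $\sigma$ be the first time at which $\max_KX'=\lambda$, capped at $T$, and put $H=\{\max_KX'_\sigma=\lambda\}$. On $[0,\sigma]$ we have $A^J\le\lambda|J|\le1$ for $J\subset K$. By (3), the processes $Y(z)$, $z\in K$, are comparable there.

For a dyadic $J\subset K$, let $\delta^J$ be the process $\delta$ associated with its two halves. Suppose that
$$|\delta_\sigma^J|\le(\lambda|J|)^{\kappa/16}\quad\text{for all dyadic }J\subset K.$$
Summing along nested intervals gives $|\log X'_\sigma-\log(\lambda A_\sigma^K)|\le C$ on $K$. On $H$ this implies $A_\sigma^K\ge c$.

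If $\lambda|J|=2^{-j}$, Lemma 5 with $m=32/\kappa$ gives
$$E\big[Y_\sigma(u);\,|\delta^J_\sigma|>2^{-j\kappa/16}\big]\le C4^jE\big[Y_\sigma(u)((A^J)_\sigma^*)^8\big]\le C4^{-j}E\big[Y_\sigma(u)((A^K)_\sigma^*)^4\big].$$
There are $2^j$ such intervals. Summing over $j$ and using Doob's inequality under $Q_u$, we obtain
$$E[1_HY_\sigma(u)]\le CE[Y_\sigma(u)(A^K_\sigma)^4].$$

Let $\phi(x)=x^4$ on $[0,1]$ and $\phi(x)=4x-3$ for $x\ge1$. This function is convex. Apply Jensen's inequality first in $z$, then to the $Q_z$-martingale $X'(z)$. The result is
$$E[1_HY_\sigma(u)]\le C\lambda\int_KE\big[Y_T(z)\phi(X_T'(z)/\lambda)\big]\,dz.\tag{11}$$

*Step 3: self-improvement.* On $\Omega\times[-k,k]$ put $g=X_T'$ and $d\mu=Y_Tg^3\,dP\,dz$. This measure is finite by Step 1. Combining (10) and (11) and summing over $K$ gives
$$\mu(g>\lambda)\le C\int\min(g/\lambda,\lambda^2/g^2)\,d\mu,\qquad\lambda=2^n.$$
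Multiply by $2^{n\epsilon}$, where $0<\epsilon\le1/2$, and sum over $1\le n\le N$. We get
$$\int\frac{(g\wedge2^N)^\epsilon-2^\epsilon}{2^\epsilon-1}\,d\mu\le C\int(g\wedge2^N)^\epsilon\,d\mu,$$
with $C$ independent of $\epsilon$ and $N$. Choose $\epsilon$ with $C(2^\epsilon-1)\le1/2$ and let $N\to\infty$. ∎

Let $\mathcal H^q$ be the space of $Q_0$-martingales $M$ with norm $\|M_T^*\|_{L^q(Q_0)}$. It is reflexive for $1<q<\infty$.

**Proposition 2.** Let Assumptions 1–3 hold and put $q=1+\epsilon/2$. For every $k$ there are stopping times $\tau_n$, increasing stationarily to $T$, such that $z\mapsto X^{\tau_n}(z)$ belongs to $W^{2,q}((-k,k);\mathcal H^q)$.

*Proof.* For large $n$, let $\tau=\tau_n$ be the first time at which one of $|X|,X',1/X',Y,1/Y$ reaches $n$ on $[-k-1,k+1]$, capped at $T$. Constants may now depend on $k$ and $n$. On $F_\tau$ the measures $Q_z$, $|z|\le k$, are uniformly equivalent.

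Let $K=[z,z+2h]$ have halves $I,J$, where $h<1/(2n)$. Write $A=A^K$ and $q_2=1+\epsilon$. Let $\sigma$ be the first time after $\tau$ at which $A=1$, capped at $T$. By (4) and (9), $0\le D_\sigma\le CA_\sigma^3$. Hölder's inequality and (2) give
$$D_\tau^{q_2}\le CE_z[A_\sigma^{3+\epsilon}\mid F_\tau]\,E_z[A_\sigma^2\mid F_\tau]^\epsilon\le Ch^{2\epsilon}E_z[A_\sigma^{3+\epsilon}\mid F_\tau].$$
As in (11),
$$E_zA_\sigma^{3+\epsilon}\le Ch^{2+\epsilon}\int_KE\big[Y_T(w)X_T'(w)^{3+\epsilon}\big]\,dw.$$
Proposition 1 therefore yields $\int_{-k}^kE_zD_\tau^{q_2}\,dz\le Ch^{3q_2}$. On $[0,\tau]$ we have $|\ell|\le CD/h^2$. By Doob's inequality,
$$\int_{-k}^kE_z(\ell_\tau^*/h)^{q_2}\,dz\le C.\tag{12}$$

Choose $q<q_1<q_2$ and take norms under $Q_z$. By Lemma 1, every moment of $\Gamma_\tau$ is bounded uniformly in $z$ and $h$. Integrate (8), and use the Burkholder–Davis–Gundy and Young inequalities to absorb the stochastic integral. This gives
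$$\|\Theta_\tau^{1/2}\|_{q_1}\le C\|\ell_\tau^*(1+\Gamma_\tau)^{1/2}\|_{q_1}\le C\|\ell_\tau^*\|_{q_2}.$$
By (7) and Hölder's inequality, $\|\delta_\tau^*\|_q\le C\|\ell_\tau^*\|_{q_2}$. Since $|A^J-A^I|\le Ch|\delta|$ on $[0,\tau]$, (12) implies
$$\int_{-k}^k\|X^\tau(z+2h)-2X^\tau(z+h)+X^\tau(z)\|_{\mathcal H^q}^q\,dz\le Ch^{2q}.$$
A weak limit of the second difference quotients is the required derivative. ∎

Write $d\langle S\rangle=\gamma\,d\nu$, with $\nu$ scalar and increasing. For vectors put $(\pi,\tilde\pi)=\pi^\top\gamma\tilde\pi$ and $|\pi|^2=(\pi,\pi)$.

Stochastic integrals with respect to $S$ form a closed subspace of $\mathcal H^q$. So $X''(z)=\pi''(z)\cdot S$, with jointly measurable versions. Integrating $\pi''$ twice in $z$ gives a $C^1$ version of $\pi$. By Proposition 2 and Minkowski's inequality, almost surely
$$G:=\sup_t|X_t''|\in L^q_{\rm loc}(\mathbb R),\qquad \int_0^T\sup_{|z|\le k}\big(|\pi_t(z)|^2+|\pi_t'(z)|^2\big)\,d\nu_t<\infty.\tag{13}$$

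This regularity suffices for the Itô–Ventzel formula. See [7] for a related formula for distribution-valued fields.

**Lemma 6.** For every continuous semimartingale $\xi$,
$$dX_t(\xi_t)=\pi_t(\xi_t)\,dS_t+X_t'(\xi_t)\,d\xi_t+\tfrac12X_t''(\xi_t)\,d\langle\xi\rangle_t+\pi_t'(\xi_t)\,d\langle S,\xi\rangle_t.$$

*Proof.* By stopping, assume that $|\xi|<k$ and that its bracket and the variation of its $Q_0$-drift are bounded. Then
$$X_t(\xi_t)=X_t(-k)+(\xi_t+k)X_t'(-k)+\int_{-k}^k(\xi_t-u)^+X_t''(u)\,du.$$
Let $L^u$ be the local time of $\xi$. By Tanaka's formula, the differential of the last integrand is
$$(\xi-u)^+dX''(u)+X''(u)\big(1_{\{\xi>u\}}d\xi+\tfrac12dL^u\big)+1_{\{\xi>u\}}d\langle X''(u),\xi\rangle.$$
After stopping at $\tau_n$, the martingale terms are Bochner integrable in $u$ with values in $\mathcal H^q$. We may therefore integrate in $u$ and apply Fubini's theorem. The occupation times formula turns the local time term into $\frac12\int X''_t(\xi_t)\,d\langle\xi\rangle_t$. This integral converges absolutely by (13) and does not depend on the version of $X''$. ∎

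**Theorem 3.** Let Assumptions 1–3 hold. For every $x$, the inverse flow $\psi_t=X_t^{-1}(x)$ is a semimartingale. It is the unique continuous solution of
$$d\psi_t=-\frac{\pi_t}{X_t'}(\psi_t)\,dS_t+\Big(\frac{(\pi_t,\pi_t')}{(X_t')^2}-\frac{X_t''|\pi_t|^2}{2(X_t')^3}\Big)(\psi_t)\,d\nu_t,\qquad\psi_0=x.\tag{14}$$

*Proof.* We work under $Q_0$. Convolve $X,\pi,G$ in $z$ with a smooth even probability density supported in $[-1/n,1/n]$, and call the results $X^n,\pi^n,G_n$. The inverse $\psi^n$ of $X^n$ satisfies $|\psi^n-\psi|\le1/n$.

For $X^n$, equation (14) has locally Lipschitz coefficients. As in [11, Proposition 2], the Itô–Ventzel formula shows that its maximal solution equals $\psi^n$, and so does not explode. Thus $\psi^n$ is a semimartingale. Let $M^n$ be its martingale part and $v_n$ the total variation of its drift.

By stopping, assume that $|\psi|\le k-2$, that $1/X'$ is bounded on $[-k,k]$, and that the integral in (13) is bounded. Then $\langle\psi^n\rangle_T\le C$ and
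$$v_n\le C+C\int G_n(u)L_n^u\,du,$$
where $L_n^u$ is the terminal local time of $\psi^n$. Tanaka's formula gives
$$L_n^u\le C+2v_n+2|N_n^u|,\qquad N_n^u=\int_0^T1_{\{\psi^n>u\}}\,dM^n.$$
Split the integral according to whether $G_n\le\theta$, and use $\int L_n^u\,du=\langle\psi^n\rangle_T$. With norms on $(-k,k)$ and $q'=q/(q-1)$, we get
$$v_n\le C(1+\theta)+C\theta^{1-q}\|G\|_q^q(1+v_n)+C\|G\|_q\|N_n\|_{q'}.$$
Choose a finite random $\theta$, independent of $n$, so that the coefficient of $v_n$ on the right is at most $1/2$. The Burkholder–Davis–Gundy inequality gives $E_0\|N_n\|_{q'}^{q'}\le C$. Hence $(v_n)$ is bounded in probability, and $\liminf v_n<\infty$ almost surely along every subsequence.

By (13) and dominated convergence, $M^n\to M=-\int(\pi/X')(\psi)\,dS$ uniformly in probability. Lower semicontinuity of the variation shows that $\psi-M$ has finite variation.

Lemma 6, applied to $X_t(\psi_t)=x$, now gives (14). Conversely, it shows that every solution $\xi$ of (14) satisfies $X_t(\xi_t)=x$. ∎

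## 5. The case of two Brownian motions: sharpness of the conditions

Let $(W,W^\perp)$ be a two-dimensional Brownian motion under a measure $Q$, generating the filtration, and let $S=W$. In both examples $dP/dQ$ is bounded above and away from zero, so Assumption 2 holds. Auxiliary notation is local to this section.

A *traded coin* on a time interval is a discrete function of the increment of $W$ there. A bounded payoff of such a coin is replicable at its $Q$-expectation. A *non-traded coin* is defined in the same way from $W^\perp$. An equivalent change of its conditional law, given the past, keeps $S$ a local martingale.

Concavity and uniqueness give the usual verification criterion.

**(V)** If $X=z+\pi\cdot S$ is bounded and $U'(X_T)\,dP$ is proportional to a measure in $\mathcal M^e$, then $X=X(z)$.

**Theorem 4.** Let $\omega$ be a concave modulus of continuity that is not Dini. There is a utility with $0.99\le R_1\le1$ and $|R_1(x)-R_1(y)|\le\omega(|x-y|)$, and a market as above, such that almost surely $X_T(\cdot)$ is not locally Lipschitz.

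*Proof.* Put $s_j=100^{-j}$ and $\epsilon_j=c\,\omega(s_j)$ for $j\ge1$, so that $\sum\epsilon_j=\infty$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0.8,1.2]$ and supported in $[0.6,1.4]$. Define
$$R_1(x)=1-\sum_j\epsilon_j\chi(|x|/s_j).$$
The supports are disjoint, and $\omega(s_j)\min(1,s/s_j)\le\omega(s)$. So $R_1$ has the stated properties if $c$ is small.

Take successive time intervals accumulating at $T$. On the $j$-th interval, toss first a fair non-traded coin $n_j\in\{1,2\}$ and then a fair traded coin $\theta_j=\pm1$. Let $dP/dQ$ be proportional to $\exp(\sum_js_jn_j\theta_j)$.

*Construction of the optimal wealth.* Let $f>0$ be such that $\log f$ is Lipschitz and $r=-f'/f\in[0.99,1]$. Derivatives are understood almost everywhere. For $n=1,2$, define $d_n(x)$ and $f^{[n]}(x)$ by
$$f^{[n]}(x)=e^{ns_j}f(x+d_n(x))=e^{-ns_j}f(x-d_n(x)).$$
Then $|d_n-ns_j|\le0.03s_j$. The maps $x_\pm=x\pm d_n(x)$ are bi-Lipschitz, and
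$$\frac{dx_\pm}{dx}=\frac{2r(x_\mp)}{r(x_+)+r(x_-)},\qquad -(\log f^{[n]})'=\frac{2r(x_+)r(x_-)}{r(x_+)+r(x_-)}.\tag{15}$$
Thus $\mathcal T_jf=(f^{[1]}+f^{[2]})/2$ belongs to the same class as $f$. Also $|\log(f^{[n]}/f)|\le3s_j$. If $f$ is exponential within distance $2.03s_j$ of $x$, then $\mathcal T_jf(x)=f(x)$.

By the Arzelà–Ascoli theorem, along a subsequence of $N$ the functions $\mathcal T_j\cdots\mathcal T_NU'$ converge locally uniformly, for every $j$, to limits $f_j$. These satisfy $f_j=\mathcal T_jf_{j+1}$ and $f_j/U'\to1$ uniformly. Moreover,
$$f_j(x)=U'(x)\quad\text{if }R_1\text{ is constant on }[x-2.1s_j,\,x+2.1s_j].\tag{16}$$

Put $x_1=z$ and $x_{j+1}=x_j+\theta_jd_{n_j}(x_j)$, where $d_n$ is computed from $s_j$ and $f_{j+1}$. These are the successive values of a bounded wealth process $X$, and $|X_T-x_j|\le2.1s_j$. The variables
$$Z_j=f_j(x_j)\exp\Big(\sum_{i<j}s_in_i\theta_i\Big)$$
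satisfy $Z_{j+1}/Z_j=f_{j+1}^{[n_j]}(x_j)/f_j(x_j)$. So $Z_j/Z_1$ is a bounded density process that changes only the laws of non-traded coins. Its limit is proportional to $U'(X_T)\,dP/dQ$. By (V), $X=X(z)$.

*Growth of the derivative.* Fix the outcomes of all coins and write $r_j=-f_j'/f_j$. Suppose that $|x_{j+1}|\le3s_{j+1}$. Then $|x_j|\le3s_j$. The successor of $x_j$ under any other outcome $(n,\theta)$ lies within $0.1s_j$ of $(n\theta-n_j\theta_j)s_j$.

For the outcome $(n_j,-\theta_j)$, the number $|n\theta-n_j\theta_j|$ is $2$ or $4$. By (16), $r_{j+1}=1$ at that successor. So (15) gives
$$\frac{dx_{j+1}}{dx_j}=\frac2{1+r_{j+1}(x_{j+1})}\ge1.$$
For the two outcomes with $n\ne n_j$, the numbers are $1$ and $3$, and the corresponding values of $r_{j+1}$ are $1-\epsilon_j$ and $1$. This branch contributes at least a quarter of $f_j(x_j)$. Hence (15) also gives
$$r_j(x_j)\le1-\epsilon_j/8.$$

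The compact intervals $I_N=\{z:|x_N|\le3s_N\}$ are nested, and on $I_N$ we obtain
$$\frac{dx_N}{dz}\ge\Pi_N:=\prod_{j=2}^{N-1}(1+\epsilon_j/16).$$
Thus $|I_N|\le6s_N/\Pi_N$, while $X_T$ increases by at least $1.8s_N$ over $I_N$. Since $\Pi_N\to\infty$, the difference quotients are unbounded. ∎

For the second example, fix $\varepsilon>0$. An *arc* is a smooth function $g>0$ on a compact interval with $g'<0$ and $gg''>-\varepsilon(g')^2$. The last condition says that $(-g/g')'>-1-\varepsilon$.

Given finitely many arcs, we can join translates of their functions $-g/g'$ into a smooth positive periodic function with derivative greater than $-1-\varepsilon$. Take this function as $1/R_1$, let $L$ be its period, and normalize $U'(0)=1$. Then $R_2>-\varepsilon R_1$, and each given arc is a restriction of some $aU'(\cdot+b)$ with $a>0$.

Let $\mathcal C$ be the class generated from the functions $aU'(\cdot+b)$ by the operations
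$$f_1+f_2\qquad\text{and}\qquad\big(pf_1^{-1}+(1-p)f_2^{-1}\big)^{-1},\quad0<p<1.\tag{17}$$
These are the classical rules for aggregating marginal utilities over an uninsurable and an insurable risk. The class is invariant under translations and positive multiples. Its members are smooth and satisfy
$$c_1\le-f'/f\le c_2,\qquad f(x+L)=U'(L)f(x).\tag{18}$$

**Lemma 7.** The arcs can be chosen so that $\int_0^L|f''|$ is unbounded over $f\in\mathcal C$ with $f(0)=1$.

*Proof.* The idea is to compress a function and place two copies side by side, losing less than half of the variation of the slope of each. An arc that is steep in the middle and flat on both sides keeps the copies from interfering.

Choose $y_1>1.1$ and a smooth $\rho>0$ on $(1/4,\infty)$ such that $y\rho'<\varepsilon\rho$ and
$$\rho=\tfrac1{100}\text{ on }[0.9,1.1],\qquad \rho\ge100\text{ outside }[\tfrac12,y_1],\qquad \int_{1/4}^1\rho=\infty.$$
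Define $g$ on $\mathbb R$ by $g^{-1}(y)=-\int_1^y\rho$. Its restrictions to compact intervals are arcs, because $gg''/(g')^2=-y\rho'/\rho$ at $y=g(x)$. Put
$$d_0=2+3y_1+\max_{[1/2,y_1]}|g^{-1}|,\qquad D=d_0+2,\qquad y_\pm=g(\mp2D),$$
and let $H=40y_++20e^D$ and $w=1/H$. We use three arcs:

- $l(x)=H-x/3$ on $K=[-3y_1H,\,1.8H]$;
- $e^{-x}$ on $[-D,D]$;
- $g((1-w)x)$ for $(1-w)|x|\le2D$.

Let $\hat l,\hat e,\hat g\in\mathcal C$ extend them. Call $f\in\mathcal C$ *good* if $f\ge l$ on $K$ and $f\le l+H/20$ on $K\cap[-D,\infty)$. Set
$$E_f=\{x\in[-D,D]:1\le-f'(x)\le2\},\qquad \mathcal V(f)=\int_{E_f}|f''|.$$
The function $\hat l+\hat e$ is good and has $\mathcal V=1$.

Let $f$ be good with $\mathcal V(f)\ge1$. Apply the second operation in (17) to $wf$ and $\hat g$, with $p=w$. We get $h\in\mathcal C$ with
$$h^{-1}(y)=wf^{-1}(y/w)+g^{-1}(y),\qquad y\in[y_-,y_+].$$
Since $f$ is good, the first term has absolute value at most $3y_1$ on $[1/2,y_1]$. Outside this interval it has the sign of the second term. Consequently
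$$h\le y_+\text{ on }[-2D,\infty),\qquad 0<-h'(x)\le\tfrac1{100}\text{ for }d_0\le|x|\le2D.\tag{19}$$

For $x\in E_f$ we have $wf(x)\in[0.9,1.1]$. The point $\xi=h^{-1}(wf(x))$ lies in $[-1,1]$, and with $s=-f'(x)$,
$$-h'(\xi)=\frac s{1+s/100}.$$
So the set $E$ of these points satisfies $\int_E|h''|\ge\mathcal V(f)/1.02^2$.

For $d\in[d_0,d_0+1]$ put
$$f_d(x)=\hat l(x)+\tfrac34\big(h(x-d)+h(x+d)\big).$$
By (19), $f_d$ is good. The disjoint sets $E\pm d$ lie in $E_{f_d}$, because
$$-f_d'(\xi\pm d)=\tfrac13+\tfrac34\,\frac s{1+s/100}+\tfrac34|h'(\xi\pm2d)|\in[1,2].$$
Hence
$$\mathcal V(f_d)\ge\tfrac34\sum_\pm\int_E|h''(\xi)+h''(\xi\pm2d)|\,d\xi.$$
By (19), the average of $h''(\xi\pm2d)$ over $d$ has absolute value at most $1/200$. So for some $d$,
$$\mathcal V(f_d)\ge\tfrac32\big(\mathcal V(f)/1.02^2-0.01\big)\ge1.4\,\mathcal V(f).$$
Iteration makes $\mathcal V$ unbounded. Good functions have $f(0)\le1.05H$, so (18) gives the claim. ∎

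**Theorem 5.** For every $\varepsilon>0$ there is a smooth utility with positive periodic $R_1$ and $R_2>-\varepsilon R_1$, and a market as above, with the following property. The optimal wealth is a flow of diffeomorphisms, but for every $x$ neither $\psi(x)$ nor $V'(\cdot,x)$ is a semimartingale.

*Proof.* Take $f_n\in\mathcal C$ with $f_n(0)=1$ and $\int_0^L|f_n''|\to\infty$. By (18), these functions are bounded in $C^1[0,L]$. There is a probability vector $(p_n)$ such that the derivative of $f=\sum p_nf_n$ has infinite variation on $[0,L]$. Otherwise the closed graph theorem would make $(a_n)\mapsto\sum a_nf_n'$ a bounded map from $\ell^1$ to $BV[0,L]$. The function $f$ is $C^1$ and satisfies (18).

*Realization of $f$.* On any time interval there are random variables $\xi(x)$, depending only on the Brownian increments there, with the following properties:

- $\xi(x)$ increases in $x$, $|\xi(0)|\le L$, and $\xi(kL)=\xi(0)+kL$ for $k\in\mathbb Z$;
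- $\xi(x)$ is the terminal value of a bounded wealth process starting from $x$;
- $Z(x)=U'(\xi(x))/\big(f(x)U'(\xi(0))\big)$ is the $Q$-density of an equivalent martingale measure.

We first prove this for members of $\mathcal C$ equal to $1$ at zero, by induction on the number of operations. For $U'(\cdot+b)/U'(b)$ with $0\le b<L$, take $\xi(x)=x+b-L1_C$, where $C$ is a traded coin of probability $b/L$. Then $Z=1$ by periodicity.

In either operation (17), the two components can be normalized to equal $1$ at zero, by scaling for a sum and by translation otherwise. Toss a coin in the first half of the interval, and realize the selected component in the second half.

- For $pf_1+(1-p)f_2$, use a non-traded coin with probabilities $p,1-p$, and keep the capital $x$.
- For the second operation, use a traded coin with these probabilities. Trade to the capitals $x_1,x_2$ determined by $px_1+(1-p)x_2=x$ and $f_1(x_1)=f_2(x_2)$.

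Both constructions preserve the three properties. Finally, realize $f$ by a non-traded coin with law $(p_n)$. The first property gives bounds that are uniform in $n$.

*The market.* Take $T=3$. Let $C$ be a fair traded coin on $[0,1]$, put
$$m_t=E^Q[L\operatorname{sign}(W_2-W_1)\mid F_t],\qquad1\le t\le2,$$
and construct $\xi$ on $[2,3]$. With $\zeta=1_C(m_2+\xi(0))$, let $dP/dQ$ be proportional to $1/U'(\zeta)$. Theorem 1 applies to this market.

Given $z$, solve $u+v=2z$ and $f(u)=U'(v)$. The payoff
$$X_3=1_C(m_2+\xi(u))+1_{C^c}\,v$$
is bounded and replicable from $z$. Since $m_2=\pm L$,
$$U'(X_3)/U'(\zeta)=f(u)\big(1_CZ(u)+1_{C^c}\big).$$
By (V), it is optimal. On $C$, for $1\le t\le2$, we have $X_t(z)=u+m_t$ and $Y_t(z)=f(u)Y_t(0)$. Therefore
$$2\psi_t(x)=x-m_t+(U')^{-1}\big(f(x-m_t)\big),\qquad V'(t,x)=Y_t(0)f(x-m_t).$$
Put $\varphi(y)=f(x-y)$. If either process were a semimartingale, then $\varphi(m)$ would be one on $[1,2]$ under $Q(\cdot\mid C)$. By (18), $\varphi'$ has infinite variation on $[-L/2,L/2]$. We show directly that these two facts are incompatible (compare [2]).

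Let $h=L/n$. At its successive visits to distinct points of $h\mathbb Z$, the process $m$ is a simple random walk absorbed at $\pm L$. For $|j|\le n/2$, let $N_j$ count its visits to $jh$, and put
$$e_j=\varphi((j+1)h)-2\varphi(jh)+\varphi((j-1)h).$$
Consider the predictable process equal to $\operatorname{sign}e_j$ during steps from these points and to zero otherwise. Its integral against $\varphi(m)$ is $\frac12\sum|e_j|N_j$ plus a martingale term with second moment at most $Ch^2n^2=CL^2$.

The expectation of $N_j$ is $n-|j|\ge n/2$, and its second moment is at most $2n^2$. By the Paley–Zygmund inequality,
$$\sum_j|e_j|N_j\ge\frac n4\sum_j|e_j|$$
with probability at least $1/32$. If $\varphi(m)$ were a semimartingale, the integrals would be bounded in probability. Then $\sum|e_j|/h$ would be bounded in $n$, and $\varphi'$ would have finite variation on $[-L/2,L/2]$. This is a contradiction. ∎

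**Remark.** The utility of Theorem 5 satisfies condition r1) of [11]: $R_1$ is bounded away from zero and infinity, and $R_2$ is bounded and Lipschitz. By [11, Theorem 3], its value function in a complete market is a regular family of semimartingales. In the market above it is not, although there is a martingale measure with density bounded above and away from zero.
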